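# The level of the multiple filter test under arbitrarily varying variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple filter test detects rate changes in a point process with several moving windows. Its threshold is derived for life times whose variance is asymptotically the same in every window. We study the level of the unmodified test when the variances follow an arbitrary unknown profile. The false alarm intensity of a window is multiplied by the average ratio of Simpson's rule for the profile to its exact integral. This factor can be arbitrarily large, so no fixed number of windows keeps the level. However, we prove that its deviations from one, summed over any geometric grid of windows, are bounded by a constant times the logarithm of the ratio of the arithmetic to the geometric mean of the variances. As a consequence, a test with $m\to\infty$ windows is asymptotically exact for all profiles whose largest and smallest values differ by a factor of at most $r$ if and only if $\log r=o(m)$. No smoothness or convergence of the variances is assumed.

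## 1. Introduction

Neuronal spike trains often alternate between regular and irregular firing at a constant rate, and a test for rate changes should not react to this. The multiple filter test (MFT) of Messer et al. (2014) has two features, which were introduced for separate purposes. It admits life times with varying variance, and it combines several window sizes in order to find changes on different time scales. Its limit theorem assumes that the averages of the variances converge, so that in the limit all windows see the same variance. Yet in the simulations of that paper (Table 1), the level is roughly kept even when the variance changes tenfold between long sections.

In this paper we ask whether the variances can be arranged so as to mislead the test, and whether using more windows makes this easier or harder. Each additional window offers one more time scale on which a variance pattern can cause false alarms. We show that additional windows nevertheless protect the test. A pattern can mislead any given window, but it cannot mislead many windows at once. With dyadic windows between $T^\beta$ and $T/2$, the level is asymptotically exact when the variances range arbitrarily over a factor $T^{o(1)}$, and this fails for a factor $T^\varepsilon$.

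For a single window and constant variance, Gumbel limits are known [Steinebach and Eastwood (1995), Eichinger and Kirch (2018), Kirch and Klein (2021)]. The closest result is Corollary 3.4 of Messer and Schneider (2017), which identifies the limit process at one jump of the variance but does not determine the level. Other approaches to heteroscedasticity restrict the model or change the procedure. Pein, Sieling and Munk (2017) let the variance change only together with the mean. Zhou (2013) and Köhne and Mies (2025) obtain new critical values by the bootstrap, under forms of local stationarity. Walther (2022) and Heinrichs and Mies (2026) construct self-normalized statistics whose level is bounded from above for very general variances. We know of no earlier result in which the homoscedastic critical values of a multiscale test are asymptotically exact uniformly over irregular variance profiles.

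Our proofs draw on two existing lines of work. Exceedances of a locally stationary Gaussian process are governed by an integrated local rate [Berman (1974), Hüsler (1990)], and Poisson approximation is a standard tool for scan statistics [e.g., Kabluchko (2007)]. We need these ideas in a form that is uniform over rough profiles with unbounded variance ratio. The control of multiscale oscillations by the ratio of arithmetic to geometric mean comes from the theory of $A_\infty$ weights [Fefferman, Kenig and Pipher (1991), Buckley (1993)].

Section 2 specifies the model and the test. In Section 3 we state the formula for the level, the inequality across windows and the sharp condition for exactness. Section 4 evaluates the formula in examples, and Section 5 discusses the scope of the results. The theorems are proved in the Appendix.

## 2. The point process model

### 2.1. Life times with arbitrary variances

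Asymptotic statements refer to a sequence of experiments whose index is suppressed. Each has a recording time $T$ and a window set $H=\{h_1<\dots<h_m\}\subset(0,T/2]$. For fixed $1<q\le\bar q$ we assume throughout that
$$
q\le h_{j+1}/h_j\le \bar q\quad(1\le j<m),\qquad T/h_1\to\infty. \tag{2.1}
$$
The number $m$ may be bounded or unbounded. Dyadic grids satisfy the spacing condition, as do the Fibonacci grids of Cho and Kirch (2022).

Let $\xi_1,\xi_2,\dots$ be the life times, $S_k=\xi_1+\dots+\xi_k$ and $N_t=\max\{k\ge0:S_k\le t\}$. Time is measured in units of the mean life time.

**Definition 2.1 (Model P).** The life times are independent and positive, $T\to\infty$, and for fixed $p,\beta,\nu$ with $4/p\le\beta<1$ and $0<\nu<\beta/2$,
$$
\mathbb E\xi_i=1,\qquad \sup_i\mathbb E\xi_i^p=O(1),\qquad \sigma_i^2:=\operatorname{Var}\xi_i\ge T^{-\nu},\qquad h_1\ge T^\beta .
$$

A *profile* is a measurable function $f$ on $[0,T]$ that is bounded away from $0$ and $\infty$, with bounds that may change along the sequence. In Model P the profile is $f(t)=\sigma^2_{\lceil t\rceil}$. Write $\langle\cdot\rangle$ for the average over $[0,T]$, and put
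$$
r(f)=\frac{\sup f}{\inf f},\qquad D(f)=\log\langle f\rangle-\langle\log f\rangle .
$$
The quantity $D(f)$ is the measure of heterogeneity in Bartlett's test. It satisfies $0\le D(f)\le\log r(f)$ and does not depend on the order in which the variances occur.

### 2.2. The multiple filter test

For $t\in\tau_h=[h,T-h]$ let
$$
G_{h,t}=\frac{N_{t+h}-2N_t+N_{t-h}}{\hat s},\qquad 
\hat s^2=h\Big(\frac{\hat\sigma_{\rm le}^2}{\hat\mu_{\rm le}^3}+\frac{\hat\sigma_{\rm ri}^2}{\hat\mu_{\rm ri}^3}\Big).
$$
Here $\hat\mu$ and $\hat\sigma^2$ are the sample mean and variance of the life times contained in $(t-h,t]$ and in $(t,t+h]$, respectively. We set $G_{h,t}=0$ if $\hat s$ is zero or undefined.

Let $W$ be a standard Brownian motion, $F(t)=\int_0^tf$ and $V_h(t)=F(t+h)-F(t-h)$. The Gaussian counterpart of $G$ is
$$
L^f_{h,t}=\frac{W_{F(t+h)}-2W_{F(t)}+W_{F(t-h)}}{\sqrt{V_h(t)}} .
$$
The MFT is calibrated with the constant profile $f\equiv1$. Let $e_h$ and $s_h$ be the mean and standard deviation of $M_h^*=\max_{t\in\tau_h}|L^1_{h,t}|$. For fixed $\alpha\in(0,1)$, let $Q$ be the $(1-\alpha)$-quantile of $M^*=\max_{h\in H}(M_h^*-e_h)/s_h$. We use the exact values of these constants, which in practice are simulated. The test rejects if
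$$
\max_{t\in\tau_h}|G_{h,t}|>e_h+Qs_h\quad\text{for some }h\in H .
$$
In *Model G*, the profile is arbitrary and $L^f$ replaces $G$ in this rule. In either model, $\alpha_f$ denotes the rejection probability.

## 3. The level of the MFT

The statements about $\alpha_f$ in this section hold in both models.

### 3.1. The effect on a single window

Extend $f$ with period $T$ and define
$$
\kappa_h=\left\langle\frac{\frac h3\{f(t-h)+4f(t)+f(t+h)\}}{\int_{t-h}^{t+h}f}\right\rangle,\qquad \bar\kappa=\frac1m\sum_{h\in H}\kappa_h . \tag{3.1}
$$
The numerator is Simpson's rule for the denominator. It appears because the weights $1,4,1$ are the squares of the filter coefficients $1,-2,1$.

**Theorem 3.1.** If $r(f)$ is bounded, then
$$
\alpha_f=1-(1-\alpha)^{\bar\kappa}+o(1).
$$

### 3.2. The total effect on all windows

The next inequality is nonasymptotic, and its right side does not depend on the number of windows.

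**Theorem 3.2.** There is a constant $C_q$, depending only on $q$, such that for every profile and every window set with $h_{j+1}/h_j\ge q$,
$$
\sum_{h\in H}|\kappa_h-1|\le C_q\,D(f).
$$

### 3.3. A sharp condition for the nominal level

For $r>1$ and $\ell\ge h_1$ with $\ell/h_1\to1$, consider the profile
$$
f=1/r\ \text{ on }(3k\ell,(3k+2)\ell],\qquad f=1\ \text{ on }((3k+2)\ell,(3k+3)\ell],\qquad k=0,1,\dots \tag{3.2}
$$
If $r\le T^\nu$, it occurs in Model P with $\ell=\lceil h_1\rceil$. One alternates between sections of $\Gamma(r,r)$-distributed and sections of exponential life times.

**Theorem 3.3.**

1. With a constant $C$ depending only on $q$, all profiles satisfy
$$\alpha_f\le 1-(1-\alpha)^{1+CD(f)/m}+o(1).$$
2. If $D(f)=o(m)$, then $\alpha_f\to\alpha$.
3. If $m\to\infty$, $\theta>0$ is fixed and $f$ is the profile (3.2) with $r=e^{\theta m}$, then
$$\liminf\alpha_f\ge1-(1-\alpha)^{1+\theta/9}>\alpha .$$

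**Corollary 3.4.** Let $m\to\infty$, and let $r\ge1$ vary along the sequence. Then $\alpha_f\to\alpha$ for every sequence of experiments with $r(f)\le r$ if and only if $\log r=o(m)$.

*Proof.* Sufficiency follows from part 2 and $D(f)\le\log r$. If $\log r\ge\theta m$ along a subsequence, apply part 3 there. In Model P we have $m=O(\log T)$, so $e^{\theta m}\le T^\nu$ after decreasing $\theta$. ∎

## 4. Evaluation in examples

**Smooth trends.** The ratio in (3.1) equals one whenever $f$ is a polynomial of degree at most three on the window, however steep.

**An isolated jump.** Suppose that the variance jumps by a factor $r$ and is otherwise constant. The average of the ratio in (3.1) over the $h$-neighborhood of the jump is
$$
\frac{(5+r)\log\frac{1+r}{2}+(1+5r)\log\frac{2r}{1+r}}{6(r-1)} .
$$
For $r=10$, the factor in Table 1 of Messer et al. (2014), this is about $1.038$. Thus a tenfold jump raises the local false alarm intensity by less than 4%, which is consistent with their simulations.

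**Oscillations.** Let $f(t)=1+\varepsilon\cos(xt/h)$ with $0<\varepsilon<1$, and let $T$ be a multiple of the period. With $c=(\sin x)/x\neq0$,
$$
\kappa_h=1+\Big(1-\frac{2+\cos x}{3c}\Big)\big((1-\varepsilon^2c^2)^{-1/2}-1\big).
$$
The single window test is therefore asymptotically conservative for $x=\pi/2$ and liberal for $x=3\pi/2$.

**A pattern tuned to one window.** For the profile (3.2) with fixed $r$, formula (A.8) below gives $\liminf\kappa_{h_1}\ge\frac19\log\frac{r+1}2$. Hence the order $\log r$ implied by Theorem 3.2 cannot be improved. By Theorem 3.1, for every fixed $m$ the asymptotic level can be brought arbitrarily close to one.

## 5. Discussion

The standardization in the MFT gives almost all windows an equal share of the level, and Theorem 3.2 limits the total distortion that a profile can distribute among these shares. Multiple filtering can therefore replace the assumption of variance regularity. The cost is small: for all but a vanishing fraction of the windows, the threshold remains $\sqrt{2\log(T/h)}+o(1)$, as for a single window (Section A.4).

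The results are asymptotic. In Model P the number $m$ grows at most logarithmically in $T$, and we make no claim about accuracy in short recordings. We have not closed the gap between the constants $1/9$ and $C$ in Theorem 3.3. Dependent life times and grids with $h_{j+1}/h_j\to1$ are not covered.

## Appendix

Section A.1 lists the known tools. Section A.2 proves Theorem 3.2, and Section A.3 gives exceedance estimates that are uniform in the profile. These are combined in Section A.4 for Model G and transferred to Model P in Section A.5.

We write $f_I$ for the mean of $f$ on an interval $I$, $\varphi$ for the standard normal density and $\Psi$ for its upper tail. Positive constants $c,C$ may change from line to line.

### A.1. Technical preliminaries

All Gaussian processes below are centered and continuous on compact index sets.

* **Slepian's inequality.** For processes of unit variance, pointwise larger correlations give a stochastically smaller maximum [Adler and Taylor (2007), Chapter 2].
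* **Borell's inequality.** If $\operatorname{Var}X_t\le v$ for all $t$ and $u\ge\mathbb E\max X$, then $P(\max X>u)\le\exp\{-(u-\mathbb E\max X)^2/(2v)\}$ [ibid.].
* **The Gaussian correlation inequality** [Royen (2014)]. For finitely many events of the form $\{\max_I|X|\le u\}$, the probability of the intersection is at least the product of the probabilities.
* **Poisson approximation** [Arratia, Goldstein and Gordon (1989), Theorem 1]. Suppose that each event $A_i$ is independent of the family of its non-neighbors, where $i$ is a neighbor of itself. Let $\lambda=\sum_i P(A_i)$. Then
$$
|P(\text{no }A_i\text{ occurs})-e^{-\lambda}|\le\frac1\lambda\sum_i\sum_{j\text{ neighbor of }i}\big\{P(A_i)P(A_j)+1_{j\ne i}P(A_i\cap A_j)\big\}.
$$
* **Sakhanenko's inequality** [see Shao (1995)]. For $p>2$, independent centered variables $X_i$ can be coupled with independent centered normal variables $X_i'$ of the same variances so that
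$$\mathbb E\max_{k\le n}\Big|\sum_{i\le k}(X_i-X_i')\Big|^p\le C_p\sum_{i\le n}\mathbb E|X_i|^p .$$

### A.2. Proof of Theorem 3.2

Here $f$ is periodic. The function $\psi(x)=x-1-\log x=\int_1^x(y-1)\,dy/y$ satisfies
$$
(x-1)^2\le2\max(1,x)\,\psi(x). \tag{A.1}
$$
Given $h$ and $t$, cut $[t-h,t+2h]$ into $3\cdot2^k$ equal intervals $I$, called generation $k$. Define
$$
x_I=\frac{f_I}{f_{[t-h,t+2h]}},\qquad D_k=\frac1{3\cdot2^k}\sum_{I\text{ in generation }k}\psi(x_I),\qquad \Delta_h(t)=\sum_{k\ge0}2^{-k/2}D_k .
$$
The theorem follows from the next two lemmas.

**Lemma A.1.** $\sum_{h\in H}\langle\Delta_h\rangle\le C_qD(f)$.

*Proof.* Let $E(\ell)=\langle\log f_{[t,t+\ell]}\rangle$. By Jensen's inequality, $E$ takes its values in $[\langle\log f\rangle,\log\langle f\rangle]$, an interval of length $D=D(f)$. Since the $x_I$ of one generation average to one,
$$\langle D_k\rangle=E(3h)-E(2^{-k}h).$$
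Concavity of the logarithm gives
$$
\ell E(\ell)\ge\sum_i\ell_iE(\ell_i)\qquad\text{whenever }\ell=\sum_i\ell_i. \tag{A.2}
$$
Thus $E_j=E(2^j)$ is nondecreasing in $j\in\mathbb Z$, and $\sum_j(E_j-E_{j-i})\le iD$. The numbers $w_j=\sum_{i\ge1}2^{-i}(E_j-E_{j-i})$ therefore satisfy $\sum_jw_j\le2D$.

For $\ell<2^j$, applying (A.2) to the binary expansion of $\ell$ gives $\ell(E_j-E(\ell))\le2^jw_j$. Applying (A.2) to $2^j=\ell+(2^j-\ell)$ then gives
$$
\ell(E(\ell)-E_j)\le(2^j-\ell)(E_j-E(2^j-\ell))\le2^jw_j .
$$
Hence $|E(\ell)-E_{j(\ell)}|\le2w_{j(\ell)}$, where $2^{j(\ell)-1}\le\ell<2^{j(\ell)}$. It follows that
$$
\langle D_k\rangle\le2w_{j(3h)}+2w_{j(h)-k}+E_{j(h)+2}-E_{j(h)-k}.
$$
Each integer occurs as $j(h)$, or as $j(3h)$, for at most $C_q$ windows. So $\sum_h\langle D_k\rangle\le C_q(k+10)D$. Multiply by $2^{-k/2}$ and sum over $k$. ∎

**Lemma A.2.** $|\kappa_h-1|\le C\langle\Delta_h\rangle$, with an absolute constant $C$.

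*Proof.* Rescale so that $h=1$. Put $A(t)=f_{[t-1,t+1]}$, $Z=1/A$ and
$$
Y(t)=\tfrac16\{F(t-1)+4F(t)+F(t+1)\}-\tfrac12\int_{t-1}^{t+1}F .
$$
Both $Y$ and $Z$ are periodic and Lipschitz, and $\kappa_1-1=\langle Y'Z\rangle=-\langle YZ'\rangle$. It suffices to prove that $|\int_t^{t+1}Y\,dZ|\le C\Delta_1(t)$. By translating and scaling $f$, we may take $t=0$ and $f_{[-1,2]}=1$. Write $J=[0,1]$ and $\Delta=\Delta_1(0)$.

First suppose that $x_J<1/2$. Since $F$ is increasing, $|Y|\le2A$. Therefore
$$
\Big|\int_JY\,dZ\Big|\le2\int_0^1\Big\{\frac{f(t+1)}{F(t+1)-F(0)}+\frac{f(t-1)}{F(1)-F(t-1)}\Big\}dt\le4\log\frac3{x_J}\le C\psi(x_J)\le C\Delta .
$$

Now suppose that $x_J\ge1/2$, so that $1/4\le A\le3/2$ on $J$. Let $g(t)=\int_{-1}^t(f-1)$ on $[-1,2]$. Let $g_k$ be its linear interpolation at the endpoints of generation $k$, and put $g_{-1}=0$. The increment of $g$ on an interval $I$ of generation $k$ is $2^{-k}(x_I-1)$. By (A.1) and $x_I\le3\cdot2^k$,
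$$
\|g_k-g_{k-1}\|_2^2\le C8^{-k}\sum_I(x_I-1)^2\le C2^{-k}D_k .
$$
The triangle and Cauchy–Schwarz inequalities give $\|g\|_2^2\le C\Delta$. On $J$ we may replace $F$ by $g$ in the definition of $Y$, and $A(t)-1=\{g(t+1)-g(t-1)\}/2$. As $g(0)^2+g(1)^2\le CD_0$, we obtain
$$
Y(0)^2+\int_J(A-1)^2\le C\Delta. \tag{A.3}
$$

For a dyadic interval $I\subset J$ of length $2^{-k}$, put
$$
x_I^*=\max_{y\in\{-1,0,1\}}x_{I+y},\qquad \varepsilon_I=2^{-k}\sum_{y\in\{-1,0,1\}}|x_{I+y}-1|+\int_I|A-1| .
$$
The increments $Y[I]$ and $Z[I]$ of $Y$ and $Z$ on $I$ are at most $C\varepsilon_I$ in absolute value.

Call $I$ *heavy* if $x_I^*>3\cdot2^{k/2}$. Let $\mathcal T$ consist of the dyadic intervals in $J$ that have no heavy strict ancestor. Halving an interval at most doubles $x^*$, so $x_I^*\le6\cdot2^{k/2}$ on $\mathcal T$. By (A.1), Cauchy–Schwarz and (A.3),
$$
\sum_{I\in\mathcal T}\varepsilon_I^2\le C\sum_{k\ge0}\Big\{2^{-k/2}D_k+2^{-k}\int_J(A-1)^2\Big\}\le C\Delta. \tag{A.4}
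$$

Set $B(I)=\int_I\{Y-Y(\min I)\}\,dZ$. If $I',I''$ are the left and right halves of $I$, then
$$
B(I)=B(I')+B(I'')+Y[I']\,Z[I''].
$$
Also, $|B(I)|$ is at most the product of the total variations of $Y$ and $Z$ on $I$, so $|B(I)|\le C4^{-k}(1+x_I^*)^2$. For heavy $I$ this is at most $C\varepsilon_I^2$.

Starting from $J$, split repeatedly and stop at heavy intervals. Since $f$ is bounded, the terms $B(I)$ of the unstopped intervals of generation $k$ have a sum that tends to zero as $k\to\infty$. Hence $|B(J)|\le C\sum_{\mathcal T}\varepsilon_I^2$. Finally, $\int_JY\,dZ=B(J)+Y(0)Z[J]$, and (A.3) and (A.4) complete the proof. ∎

### A.3. Exceedances of the Gaussian process

We write $L$ for $L^f$ and define the *clock length* of a set $J$ by
$$
\Lambda_h(J)=\int_J\frac{f(t-h)+4f(t)+f(t+h)}{2V_h(t)}\,dt .
$$
By (3.1), $\Lambda_h(\tau_h)\le3T\kappa_h/(2h)$. On this clock, the local behavior of $L$ is the same for all profiles.

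**Lemma A.3.** There is an absolute constant $d_0\in(0,1/4]$ with the following property. If $I=[t,t']\subset\tau_h$, $d=\Lambda_h(I)\le d_0$ and $u\ge1$, then
$$
1-\operatorname{Corr}(L_{h,t},L_{h,t'})=d+O(d^2)\in[d/2,2d],\qquad \mathbb E\max_IL_{h,\cdot}\le C\sqrt d,
$$
$$
P\big(\max_IL_{h,\cdot}>u\big)=u\varphi(u)\{d+O(d^2)+O(u^{-2})\}.
$$
All constants are absolute. For constant $f$, the terms $O(d^2)$ can be omitted.

*Proof.* The derivative of $\log V_h$ is at most twice the clock density in absolute value, so $V_h$ varies on $I$ by a factor of at most $e^{2d}$. If $t'-t\ge h$, integration over $[t,t+h]$ gives $d\ge e^{-2d}/2$, which is impossible for $d\le1/4$. So the intervals $I-h$, $I$ and $I+h$ are disjoint.

Write $V=V_h(t)$ and $V'=V_h(t')$, and let $\rho$ be the correlation. Computing the variance of the difference of the two numerators in two ways gives
$$
\int_I\{f(x-h)+4f(x)+f(x+h)\}\,dx=(\sqrt V-\sqrt{V'})^2+2(1-\rho)\sqrt{VV'} .
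$$
The left side is $2dV(1+O(d))$. This proves the first assertion, and $1-\rho=d$ for constant $f$.

Apply this to all subintervals of $I$. By Slepian's inequality, the maximum lies stochastically between the maxima of a process $X$ with covariance $1-|s-s'|$ on $[0,\delta]$, for $\delta=d(1\pm Cd)$. For constant $f$ we may take $\delta=d$.

The law of $\max X$ goes back to Slepian (1961), and we derive the form needed. With a Brownian motion $B$ and an independent standard normal variable $Z$, we can write
$$X_s=\sqrt{1-\delta/2}\,Z+\sqrt2(B_s-B_\delta/2).$$
By the reflection principle, $(2\max B-B_\delta)/\sqrt\delta$ has density $2y^2\varphi(y)$ on $y>0$. This gives the bound on the expectation. With a further independent standard normal variable $Z'$ and $Z^*=\sqrt{1-\delta/2}\,Z+\sqrt{\delta/2}\,Z'$, it also gives
$$
P(\max X>u)=2\,\mathbb E[Z'^2;\,Z'>0,\ Z^*>u].
$$
Without the restriction $Z'>0$, the right side equals $\delta u\varphi(u)+2\Psi(u)$. The part with $Z'<0$ requires $Z>u$ and is at most $\Psi(u)$. Since $\Psi(u)\le\varphi(u)/u$, the last assertion follows. ∎

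**Lemma A.4.** Let $J_h\subset\tau_h$ be closed intervals, and let $u_*=\min_hu_h$ be sufficiently large. For every profile,
$$
-\log P\big(\max_{J_h}|L_{h,\cdot}|\le u_h\text{ for all }h\big)\le\Big(1+\frac C{u_*}\Big)\sum_h2\varphi(u_h)\{u_h\Lambda_h(J_h)+1\}.
$$

*Proof.* Cut $J_h$ into at most $u_h\Lambda_h(J_h)+1$ intervals of clock length at most $1/u_h$. By Lemma A.3, each has exceedance probability at most $2\varphi(u_h)(1+C/u_h)$. Apply the Gaussian correlation inequality. ∎

For the reverse bound, put $a_h=\sqrt{2\log(T/h)}$.

**Lemma A.5.** Fix $\varepsilon\in(0,1)$ and $K>1$, and let $U\to\infty$. For $h$ in a set $H'\subset H$, suppose that $\varepsilon U\le a_h\le U$ and $|u_h-a_h|\le1$. Let $J_h\subset\tau_h$ be a union of nonoverlapping closed intervals with lengths in $[h/2,h]$ and clock lengths in $[1/K,KU^2]$. For $h'\le h$, $t\in J_h$ and $t'\in J_{h'}$, suppose that $\rho=\operatorname{Corr}(L_{h,t},L_{h',t'})$ satisfies

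* (a) $|\rho|\le1-\min\{1,\Lambda_h([t,t'])\}/K$ if $h'=h$ and $t\le t'$;
* (b) $|\rho|\le1-1/K$ if $h'<h$;
* (c) $|\rho|\le\varepsilon^2/4$ if $h'\le h/K$.

Then
$$
P\big(\max_{J_h}|L_{h,\cdot}|\le u_h\text{ for all }h\in H'\big)=\exp\Big\{-\sum_{h\in H'}2\Lambda_h(J_h)u_h\varphi(u_h)\Big\}+O(U^{-1}).
$$
For constant $f$ the error is $O(U^{-2})$. The constants depend only on $\varepsilon$, $K$ and $q$.

*Proof.* Let $\delta=1/U$ in general, and $\delta=\min(d_0/5,1/K)$ for constant $f$. Put $\chi=1/(\delta U^2)$. Cut the given intervals into blocks $I$ with clock lengths in $[\delta,2\delta]$. Let the $A_i$ be the events $\{\max_I\pm L_{h,\cdot}>u_h\}$, one for each block and sign. By Lemma A.3,
$$
P(A_i)=\Lambda_h(I)u_h\varphi(u_h)(1+O(\chi))=(h/T)e^{O(U)} .
$$
Call two events neighbors if their intervals $I+[-h,h]$ meet. Fix $A_i$ with window $h$, and consider its neighbors $A_j$ with windows $h'\le h$. There are $O(U^3h/h')$ of them for each $h'$, and $|H'|=O(U^2)$. By Poisson approximation and symmetry, it suffices to show that the sums over these neighbors satisfy
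$$\sum_jP(A_j)=O(\chi),\qquad\sum_{j\ne i}P(A_j\mid A_i)=O(\chi).$$
The first sum is at most $(h/T)e^{O(U)}\le e^{-\varepsilon^2U^2/2+O(U)}$.

For the second, write $u=u_h$ and $u'=u_{h'}$. Suppose that the correlations between the two signed processes on the two blocks are at most $\bar\rho\ge0$. Borell's inequality for their sum with weights $v,v'>0$, indexed by the product of the blocks, gives
$$
P(A_i\cap A_j)\le\exp\Big\{-\frac{(vu+v'u'-C(v+v')\sqrt\delta)^2}{2(v^2+v'^2+2\bar\rho vv')}\Big\}. \tag{A.5}
$$
If $h'\le h/K$, take $(v,v')=(u,u')$ and $\bar\rho=\varepsilon^2/4$. The exponent is at most $-(u^2+u'^2)/2+\bar\rho uu'+O(U)$. Hence $P(A_j\mid A_i)\le P(A_j)e^{\varepsilon^2U^2/4+O(U)}$, and these terms sum to at most $e^{-cU^2}$.

The remaining neighbors number $O(U^5)$ and are of three kinds.

*Different windows, or the same window with opposite signs.* Here $\bar\rho\le1-c$. For opposite signs this follows from (a), together with the positivity of $\rho$ at clock distances below $d_0$. Since $u'\ge u-2$, (A.5) with $v=v'=1$ gives $P(A_j\mid A_i)\le e^{-cU^2}$.

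*The same window and sign, with a clock gap of at least $\delta$.* Take $v=v'=1$ and $\bar\rho=1-\delta/K$. The exponent in (A.5) is at most $-u^2/2-\delta u^2/(4K)+O(U\sqrt\delta)$. As $\delta U^2\ge U$ and $P(A_i)\ge ce^{-u^2/2}$, we get $P(A_j\mid A_i)\le e^{-cU}$.

*The same window and sign, with a smaller gap.* There are at most two such blocks. Enlarge the second block until it touches the first, and apply Lemma A.3 to both intervals and to their union. The leading terms cancel in the inclusion–exclusion formula, leaving $P(A_j\mid A_i)=O(\chi)$. ∎

Call $(h,t)$ *$(r,\eta)$-regular* if $1/r\le f_I/f_{[t-h,t+h]}\le r$ for all intervals $I\subset[t-h,t+h]$ of length at least $\eta h$.

**Lemma A.6.** Let $0<\eta\le\min\{1-1/q,\ \varepsilon^4/(16r),\ d_0/(3r)\}$. There is $K=K(r,\eta)$ such that (b) and (c) hold whenever $(h,t)$ is $(r,\eta)$-regular, and (a) holds whenever both points are.

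*Proof.* By Cauchy–Schwarz, $\rho^2$ is at most the integral of $f$ over the intersection of the two windows, divided by its integral over either one.

If $h'<h$, or if $h'=h$ and $t'-t\ge\eta h$, the second window misses a subinterval of $[t-h,t+h]$ of length $\eta h$. Then $\rho^2\le1-\eta/(2r)$. If $h'\le\eta h$, the intersection lies in a subinterval of length $2\eta h$, so $\rho^2\le r\eta\le\varepsilon^4/16$.

Finally, let $h'=h$ and $0\le t'-t<\eta h$, and put $V^*=\max\{V_h(t),V_h(t')\}$. The integral of $f$ over each interval $[t,t']+y$, $y\in\{-h,0,h\}$, is at most $r\eta V^*/2$. Consequently $V_h\ge V^*/2$ on $[t,t']$, and $\Lambda_h([t,t'])\le3r\eta\le d_0$. Lemma A.3 gives (a). ∎

Call a cell $[t,t+h]\subset\tau_h$ *$\zeta$-flat* if, for some $v>0$,
$$\Big|v^{-1}\int_If-|I|\Big|\le\zeta h\qquad\text{for all intervals }I\subset[t-h,t+2h].$$
For $\zeta\le\eta/10$, all points of such a cell are $(2,\eta)$-regular. Its clock length lies in $[1,2]$ and equals $3/2+O(\zeta)$.

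There is $c_\zeta>0$ such that $\Delta_h(t)\le c_\zeta$ implies $\zeta$-flatness. Indeed, fix $k$ with $2^{-k}\le\zeta/8$. A sufficiently small $\Delta_h(t)$ forces $|x_I-1|\le\zeta/8$ throughout generation $k$, and every interval consists of such intervals and at most two fragments.

### A.4. Proof of Theorems 3.1 and 3.3 in Model G

Let $\lambda_h(u)=3(T/h)u\varphi(u)$, and let $b=b_h>1$ solve $\lambda_h(b)=1$. Then $b_h-a_h\to0$ as $T/h\to\infty$, and
$$
\lambda_h(b+y/b)=(1+y/b^2)\exp\{-y-y^2/(2b^2)\}. \tag{A.6}
$$
We need the first two moments in the Gumbel limit, with a rate. Let $\gamma$ be Euler's constant.

**Lemma A.7.** As $T/h\to\infty$, we have $b(e_h-b)=\gamma+O(1/b)$ and $bs_h=\pi/\sqrt6+O(1/b)$.

*Proof.* Let $Y=b(M_h^*-b)$. For $|y|\le3\log b$, Lemmas A.5 and A.6 with $f\equiv1$, $H'=\{h\}$ and $J_h=\tau_h$ give
$$P(Y\le y)=\exp(-e^{-y})+O(b^{-2}\log^2b).$$
For $y>3\log b$, Lemma A.4 and (A.6) give $P(Y>y)\le C(1+y)e^{-y}$.

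The values of $L^1_{h,t}$ at $t=h,3h,\dots$ are independent, so $P(M_h^*\le u)\le(1-2\Psi(u))^{\lfloor T/(2h)\rfloor}$. This yields $P(Y\le-3\log b)\le e^{-cb}$, and always $Y\ge-b^2$.

Integrating these bounds shows that the first two moments of $Y$ differ from those of the Gumbel law by $O(b^{-2}\log^4b)$. ∎

From now on let $U=a_{h_1}$. For $\omega\in(0,1)$, let $H_\omega$ consist of the $\lceil(1-\omega)m\rceil$ smallest windows. By (2.1), $m=O(U^2)$, and for $h\in H_\omega$,
$$
a_h^2\ge a_{h_m}^2+2\lfloor\omega m\rfloor\log q,\qquad U^2\le a_{h_m}^2+2m\log\bar q .
$$
Since $a_{h_m}^2\ge2\log2$, there is $\varepsilon=\varepsilon(\omega,q,\bar q)>0$ with $a_h\ge\varepsilon U$ on $H_\omega$.

For $z>0$, call thresholds $(u_h)$ *$z$-balanced* if, with $\lambda_h=\lambda_h(u_h)$,
$$
\min_{h\in H}u_h\to\infty,\qquad \limsup\max_{h\in H}m\lambda_h\le C_0z,\qquad \max_{h\in H_\omega}|m\lambda_h-z|\to0\quad\text{for every }\omega .
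$$
Here $C_0$ is the absolute constant obtained in the next proof. These conditions imply that $\sum_h|\lambda_h-z/m|\to0$. Because $\log m=O(\log U)$, they also imply that $u_h-a_h\to0$ uniformly on $H_\omega$.

**Lemma A.8.** Put $Q(z)=(\sqrt6/\pi)\{\log(m/z)-\gamma\}$. If $z'\to z\in(0,\infty)$, the thresholds $u_h=e_h+Q(z')s_h$ are $z$-balanced.

*Proof.* Let $l=\log(m/z')$ and $w=(1+|l|)/b_h$. For $b=b_h$ above a large absolute constant $b_0$, Lemma A.7 gives $u_h=b+y/b$ with $y=l+O(w)$ and $|y-l|\le(1+|l|)/2$. By (A.6),
$$
m\lambda_h/z'=(1+y/b^2)\exp\{O(w)-y^2/(2b^2)\}\le C(1+w)e^{Cw-cw^2}\le C_0 .
$$
On $H_\omega$ we have $w\to0$ uniformly, so the middle expression tends to one. By (2.1), $b_h+m\to\infty$ uniformly in $h$. Hence $u_h\to\infty$ uniformly over the windows with $b_h>b_0$.

Windows with $b_h\le b_0$ can occur only along a subsequence on which $m\to\infty$. For them, $T/h$ lies in a compact set, on which $s_h$ is a positive continuous function of $T/h$. So $u_h\ge c\log m$ and $m\lambda_h\to0$. ∎

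**Proposition A.9.** For $z$-balanced thresholds, let $P_f$ be the probability that $\max_{\tau_h}|L^f_{h,\cdot}|\le u_h$ for all $h\in H$. Then:

1. $P_f\ge\exp\{-z(1+CD(f)/m)\}-o(1)$, with $C$ depending only on $q$.
2. $P_f=e^{-z\bar\kappa}+o(1)$ if $r(f)$ is bounded.
3. $P_f\to e^{-z}$ if $D(f)=o(m)$.
4. $\limsup P_f\le e^{-z(1+\theta/9)}$ in the setting of Theorem 3.3(3).

*Proof.* Since $2\Lambda_h(\tau_h)u_h\varphi(u_h)\le\kappa_h\lambda_h$ and $2\varphi(u_h)\le\lambda_h/u_h$, Lemma A.4 gives
$$
-\log P_f\le(1+o(1))\sum_h\kappa_h\lambda_h+o(1). \tag{A.7}
$$
By Theorem 3.2, the sum is at most $\sum_h\lambda_h+C_qD(f)\max_h\lambda_h$. This proves part 1.

*Part 2.* Let $r(f)\le r$. Then $\kappa_h\le r$, and (A.7) gives $P_f\ge e^{-z\bar\kappa}-o(1)$.

Every point is $(r,\eta)$-regular for every $\eta$, and the clock density lies between $3/(2rh)$ and $3r/(2h)$. So Lemma A.5 applies with $H'=H_\omega$ and $J_h=\tau_h$. As $2\Lambda_h(\tau_h)u_h\varphi(u_h)=(\kappa_h+O(rh/T))\lambda_h$, it gives $P_f\le e^{-z\bar\kappa+zr\omega}+o(1)$. Let $\omega\downarrow0$.

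*Part 3.* Fix $\omega$, choose $\eta$ as in Lemma A.6 with $r=2$, and fix a small $\zeta\le\eta/10$. By Markov's inequality, the set of $t\in[h,T-2h]$ for which $[t,t+h]$ is $\zeta$-flat has measure at least $T-3h-T\langle\Delta_h\rangle/c_\zeta$. Averaging over translates of $h\mathbb Z$, we find a translate with at least
$$(T/h)\big(1-3h/T-\langle\Delta_h\rangle/c_\zeta\big)$$
flat cells. Let $J_h$ be their union.

Lemma A.5 applies with $H'=H_\omega$. By Lemma A.1 and $D(f)=o(m)$,
$$
\sum_{h\in H_\omega}2\Lambda_h(J_h)u_h\varphi(u_h)\ge(1-C\zeta)\sum_{h\in H_\omega}\lambda_h\Big(1-\frac{3h}T-\frac{\langle\Delta_h\rangle}{c_\zeta}\Big)\ge z(1-C\zeta)(1-\omega)-o(1).
$$
Letting $\zeta\downarrow0$ and then $\omega\downarrow0$ gives $\limsup P_f\le e^{-z}$. Part 1 gives the reverse bound.

*Part 4.* Choose $\omega,\eta,\zeta$ as in part 3. The profile has period $3\ell\le6h_1$, so every cell of a window $h\ge6h_1/\zeta$ is $\zeta$-flat, whatever the value of $r$. Let $H'$ consist of $h_1$ and the windows $h\ge6h_1/\zeta$ in $H_\omega$. This omits a bounded number of windows from $H_\omega$. For $h\ne h_1$, fill $\tau_h$ with as many consecutive cells as possible. These windows contribute at least $z(1-C\zeta)(1-\omega)-o(1)$ to the sum in Lemma A.5.

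For $h=h_1$, take in each complete period the interval of points $t=(3k+2)\ell-h+x$, $0\le x\le h$. Here only the right end of the window lies in the section of high variance. Thus $rV_h(t)=2h+(r-1)x$, and for $t\le t'$ in one such interval $J$,
$$
\Lambda_h([t,t'])=\frac{r+5}{2(r-1)}\log\frac{V_h(t')}{V_h(t)},\qquad \Lambda_h(J)=\frac{r+5}{2(r-1)}\log\frac{r+1}2 . \tag{A.8}
$$
For $r=e^{\theta m}$ we have $\Lambda_h(J)\sim\theta m/2=O(U^2)$.

Within $J$, we have $\rho^2\le V_h(t)/V_h(t')\le\exp\{-\Lambda_h([t,t'])\}$ once $r\ge7$. Windows from different periods do not overlap. So (a) holds for $h_1$. Lemma A.6 supplies all other correlation conditions, because (b) and (c) require regularity of the larger window only.

There are $(1+o(1))T/(3h_1)$ such intervals. They contribute $(1+o(1))\theta m\lambda_{h_1}/9\to z\theta/9$ to the sum. Apply Lemma A.5, and let $\zeta\downarrow0$ and $\omega\downarrow0$. ∎

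Lemma A.8 and part 2 with $f\equiv1$ show that $P(M^*\le Q(z))\to e^{-z}$ for every $z>0$. By monotonicity, the quantile $Q$ equals $Q(z')$ for a sequence $z'\to z_\alpha:=-\log(1-\alpha)$. So the thresholds of the MFT are $z_\alpha$-balanced, and Proposition A.9 gives Theorems 3.1 and 3.3 in Model G. ∎

### A.5. Proof of Theorems 3.1 and 3.3 in Model P

Let $n=\lceil2T\rceil$. In this section we use $f(t)=\sigma^2_{\lceil t\rceil}$ on all of $(0,n]$ and write $\widetilde W_t=W_{F(t)}$. The variances are bounded. By Sakhanenko's inequality, Markov's inequality and a Gaussian union bound, there is a coupling under which, with probability tending to one,
$$
\max_{k\le n}|S_k-k-\widetilde W_k|+\max_{k\le n}\xi_k\le T^{1/p}\log T,
$$
$$
|\widetilde W_t-\widetilde W_s|\le\sqrt{1+|t-s|}\,\log T\qquad(0\le s,t\le n).
$$
The same argument for the variables $(\xi_i-1)^2-\sigma_i^2$, with exponent $p/2>2$, shows that with probability tending to one,
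$$
\Big|\sum_{j<i\le k}\{(\xi_i-1)^2-\sigma_i^2\}\Big|\le\big(\sqrt{1+k-j}+2T^{2/p}\big)\log T\qquad(0\le j<k\le n).
$$
We work on the intersection of these events, on which $N_T<n$ for large $T$. The symbol $\widetilde O$ denotes a bound up to a fixed power of $\log T$, uniform in $h\in H$ and $t$.

Since $T^{1/p}\le h^{1/4}$ and $0\le t-S_{N_t}\le\xi_{N_t+1}$,
$$
t-N_t=\widetilde W_{N_t}+\widetilde O(h^{1/4}),\qquad 0\le t\le T. \tag{A.9}
$$
With the increment bound for $\widetilde W$, this gives $N_t=t+\widetilde O(\sqrt T)$ and $N_{t+h}-N_t=h+\widetilde O(\sqrt h)$.

Let $t\in\tau_h$, and let $t^*\ge h$ be any point with $t^*=N_t+\widetilde O(\sqrt h)$. Then $N_{t+y}=t^*+y+\widetilde O(\sqrt h)$ for $y\in\{-h,0,h\}$. By (A.9),
$$
N_{t+h}-2N_t+N_{t-h}=-(\widetilde W_{t^*+h}-2\widetilde W_{t^*}+\widetilde W_{t^*-h})+\widetilde O(h^{1/4}).
$$
The bounds on the two partial sums give $\hat\mu_{\rm ri}=1+\widetilde O(h^{-1/2})$ and $h\hat\sigma^2_{\rm ri}=\int_{t^*}^{t^*+h}f+\widetilde O(\sqrt h)$, and likewise on the left. Hence $\hat s^2=V_h(t^*)+\widetilde O(\sqrt h)$. As $V_h\ge hT^{-\nu}$ and $T^\nu h^{-1/2}\le T^{\nu-\beta/2}$, there is $c>0$ with
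$$
G_{h,t}=-(1+O(T^{-c}))L^f_{h,t^*}+O(T^{-c}).
$$

Put $T_h=\max(h,N_{T-h})$. Every $t\in\tau_h$ has such a point in $[h,T_h]$, namely $t^*=\max(h,N_t)$. Conversely, every $t^*\in[h,T_h]$ corresponds to some $t\in\tau_h$, because $N$ has unit jumps and $N_h=h+\widetilde O(\sqrt h)$. Therefore
$$
\max_{\tau_h}|G_{h,\cdot}|=(1+O(T^{-c}))\max_{[h,T_h]}|L^f_{h,\cdot}|+O(T^{-c}).
$$

The thresholds $u_h=e_h+Qs_h$ are $O(\log T)$, by Lemma A.7 and $Q=O(1+\log m)$. So the thresholds $u_h^\pm=u_h(1\pm T^{-c/2})$ are also $z_\alpha$-balanced.

The intervals $[h,T_h]$ and $\tau_h$ differ only inside a deterministic interval of length $\widetilde O(\sqrt T)$, on which the clock density is $O(T^\nu/h)$. Apply Lemma A.4, with recording interval $[0,n]$, to these deterministic intervals. The probability of exceeding $u_h^-$ on one of them is at most
$$
C\sum_h\lambda_h(u_h^-)\big\{\widetilde O(T^{\nu-1/2})+1/u_h^-\big\}\to0 .
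$$
Up to $o(1)$, the acceptance probability in Model P thus lies between the values of $P_f$ for the thresholds $(u_h^-)$ and $(u_h^+)$. Proposition A.9 applies to both, which completes the proof. ∎
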